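# A Time Stamp Balance for Computation and Transmission in Status Update Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge device often processes a measurement before sending it, so the update ages in two stages. Zou, Ozel and Subramaniam modeled this by a bufferless computation server with Poisson arrivals and general service, followed by an exponential transmitter with a one-packet replacement buffer. They gave closed forms for the average age of information (AoI) and the average peak AoI. We give a short, self-contained derivation of both averages for every computation time distribution with finite mean. The average AoI follows from one balance equation for a sum of two time stamps, and the average peak AoI follows from counting delivered packets. The derivation also corrects the earlier expressions. For computation times of finite variance, the earlier average AoI is too large unless computation is instantaneous, and the earlier average peak AoI is too small unless computation is deterministic.

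## I. Introduction

The age of information (AoI) measures how old a monitor's knowledge of a remote source is. Its time average is usually found by cutting the age curve into trapezoids, as in [1]. Reference [2] studies peak AoI and the M/M/1/2\* queue, in which a new packet replaces the waiting one, and [3] treats GI/M/1/2\* when packets arrive with age zero. For finite-state Markov models, [4] obtains the average AoI from a linear system of age balance equations, and [5] applies this to preemptive servers in series. For packets that arrive already aged, [6] expresses the extra AoI through a correlation between initial ages and inter-departure times, which must then be evaluated for the model at hand.

The closest work is that of Zou, Ozel and Subramaniam [7], whose main result is a pair of closed forms for an M/GI/1/1 computation queue feeding a GI/M/1/2\* transmission queue. Their derivation, repeated in [8, Sec. IV], is the only one we know for general computation times. It replaces the transmitter by an auxiliary queue with an infinite buffer and batch service, applies the trapezoid formula, and locates each peak through the first packet of a batch. It then evaluates four conditional expectations of products and sums of inter-arrival and system times.

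In this paper, we work with the original queue and need none of these steps. Add the time stamp at the monitor to the time stamp of the packet that last began transmission. In the long run, this sum grows at rate two. At each potential service completion, it jumps by exactly the amount by which the monitor lags the computation server, whatever the state of the queue. Equating the growth with the jumps gives the average AoI. The peak formula then needs only the fraction of packets delivered and their mean delay.

The general tools are standard. Letting an idle server complete harmless services is the fake update device of [4], [5], and equating growth with jumps is rate conservation [9]. What we add is a quantity for which a single balance equation suffices, although the queue is non-preemptive and the computation time is general.

The expressions printed in [7] are not exact, so we prove their corrected form, for the same model and in the same generality. The main discrepancy is that [7] treats a packet's computation time as independent of the state in which that packet finds the transmitter. Section IV gives the exact differences and confirms them on an example by a separate method.

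## II. The Tandem Queue Model

Jobs arrive as a Poisson process of rate $\lambda>0$, and those that find the computation server busy are lost. The $i$th accepted job arrives at time $t_i$, which is its time stamp. It reaches the second queue as packet $i$ at time $a_i=t_i+P_i$. The computation times $P_i\ge0$ are i.i.d. with finite mean. The idle times $I_i=t_i-a_{i-1}$ are i.i.d. exponential with rate $\lambda$ and independent of the computation times. We write

$$X_i=t_i-t_{i-1}=P_{i-1}+I_i,\qquad Y_i=a_i-a_{i-1}=I_i+P_i .$$

Both have mean $\mathbb E[Y]=1/\lambda+\mathbb E[P]$.

Transmissions are not preempted. Their durations are i.i.d. exponential with rate $\mu>0$ and independent of the first queue. A packet that finds the transmitter busy waits, replacing any packet already waiting. In [7], the two means are tied by a relation $1/\mu=g(\mathbb E[P])$. We allow every $\mu$, so any such relation can be substituted at the end.

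The AoI is $\Delta(t)=t-u(t)$, where $u(t)$ is the stamp of the latest delivered packet. We write $\mathbb E[\Delta]$ for its long-run time average, and $\mathbb E[PAoI]$ for the long-run average of its values just before deliveries.

### A. The Service Clock

We drive the transmitter by an independent Poisson process of rate $\mu$, whose points we call *ticks*. Each transmission ends at the first tick after it starts. By memorylessness, this gives the required transmission times. Almost surely, no tick falls on any $a_i$.

We use one standard property of this process. If $H(t)\ge0$ is determined by the first queue and the ticks strictly before $t$, then

$$\mathbb E\sum_{\text{ticks }\tau}H(\tau)=\mu\,\mathbb E\int H(t)\,dt. \tag{1}$$

This is the Mecke equation [10, Thm. 4.1], applied conditionally on the first queue.

### B. Steady State

Call $(a_{i-1},a_i]$ *cycle* $i$, and let $N_i$ be its number of ticks. The cycles, each described by $I_i$, $P_i$ and the relative positions of its ticks, are i.i.d. The event $N_i\ge2$ has positive probability. On this event, the second queue empties and packet $i-1$ is left at the monitor, regardless of the past.

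We may therefore index the cycles by all integers and construct the state from the most recent such event. Per-cycle and per-packet quantities are then fixed functions of a shifted i.i.d. sequence. By the ergodic theorem, the averages of nonnegative such quantities converge almost surely to their expectations, finite or not. A system started in any other state agrees with this one after finitely many cycles, so it has the same averages.

## III. Evaluating the Two Averages

Let $B_i=1$ if packet $i$ finds the transmitter busy, and $B_i=0$ otherwise. Cycle 1 begins with $1+B_0$ packets in the second queue, and each tick removes one until none is left. Hence

$$B_1=\mathbf 1\{N_1=0\}+\mathbf 1\{N_1=1\}\,B_0. \tag{2}$$

The pair $(P_0,B_0)$ is independent of cycle 1. Given $(I_1,P_1)$, the count $N_1$ is Poisson with mean $\mu Y_1$. Put

$$q_0=\Pr[N_1=0]=\mathbb E[e^{-\mu Y}],\qquad q_1=\Pr[N_1=1]=\mathbb E[\mu Ye^{-\mu Y}].$$

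Taking the mean of (2), and then its conditional mean, gives

$$p_B:=\mathbb E[B_i]=\frac{q_0}{1-q_1},\qquad \mathbb E[B_1\mid I_1,P_1]=(1+p_B\mu Y_1)e^{-\mu Y_1}. \tag{3}$$

This $p_B$ agrees with [7]. Let $\beta_I=\mathbb E[I_iB_i]$ and $\beta_P=\mathbb E[P_iB_i]$. Since $X_1=I_1+P_0$, multiplying (2) by $P_0$ and taking means gives

$$\mathbb E[X_1B_1]=\beta_I+q_0\mathbb E[P]+q_1\beta_P. \tag{4}$$

These constants are explicit. With $\sigma=\lambda+\mu$ and $M_k=\mathbb E[P^ke^{-\mu P}]$, we have $\mathbb E[I^jP^ke^{-\mu Y}]=j!\,\lambda M_k/\sigma^{j+1}$. Together with (3), this gives

$$
\begin{aligned}
q_0&=\frac{\lambda M_0}{\sigma}, &
\beta_I&=\frac{\lambda}{\sigma^2}\Big[M_0+p_B\mu\Big(\frac{2M_0}{\sigma}+M_1\Big)\Big],\\
q_1&=\frac{\lambda\mu}{\sigma}\Big(\frac{M_0}{\sigma}+M_1\Big),\qquad &
\beta_P&=\frac{\lambda}{\sigma}\Big[M_1+p_B\mu\Big(\frac{M_1}{\sigma}+M_2\Big)\Big].
\end{aligned}\tag{5}
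$$

### A. Average AoI

Let $w(t)$ be the stamp of the latest packet to have begun transmission, and $v(t)$ the stamp of the latest packet to have finished computation. We take $u,w,v$ right-continuous. Then $u\le w\le v$, and $L=v-u$ is the lag of the monitor behind the first queue.

Every tick performs the same update:

$$(u,w)\ \longmapsto\ (w,v).$$

Indeed, the packet in service has stamp $w$, and a waiting packet has stamp $v$. If no packet waits, then $w=v$ already, and if the transmitter is idle, then $u=w=v$.

Thus **every tick raises $u+w$ by the current lag $v-u$.** The only other change in $u+w$ occurs when a packet $i$ finds the transmitter idle, which moves $w$ from $t_{i-1}$ to $t_i$. The increase of $u+w$ over cycle $i$ is therefore

$$G_i=\sum_{\text{ticks }\tau\text{ in cycle }i}L(\tau-)\;+\;X_i(1-B_i). \tag{6}$$

Whenever $B_n=0$, which happens infinitely often, $u+w$ equals $t_{n-1}+t_n$ at time $a_n$. Since $t_n/n\to\mathbb E[Y]$, the ergodic average of the nonnegative $G_i$ must be $2\mathbb E[Y]$. Taking means in (6) and using (1), we obtain the balance equation

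$$2\mathbb E[Y]=\mu\,\mathbb E\int_{a_0}^{a_1}L(t)\,dt+\mathbb E[Y]-\mathbb E[X_1B_1]. \tag{7}$$

For $a_0\le t<a_1$, we have $v(t)=a_0-P_0$, so $\Delta(t)=P_0+(t-a_0)+L(t)$. Since $P_0$ is independent of $Y_1$, (7) gives

$$\mathbb E\int_{a_0}^{a_1}\Delta(t)\,dt=\mathbb E[P]\,\mathbb E[Y]+\frac{\mathbb E[Y^2]}2+\frac{\mathbb E[Y]+\mathbb E[X_1B_1]}{\mu}.$$

Dividing by $\mathbb E[Y]$ gives the limiting time average along the times $a_n$. The same limit holds along all times, because $\Delta\ge0$ and $a_{n+1}/a_n\to1$. By (4),

$$\boxed{\ \mathbb E[\Delta]=\mathbb E[P]+\frac{\mathbb E[Y^2]}{2\mathbb E[Y]}+\frac1\mu+\frac{\beta_I+q_0\mathbb E[P]+q_1\beta_P}{\mu\,\mathbb E[Y]}\ } \tag{8}$$

where $\mathbb E[Y^2]=\mathbb E[P^2]+2\mathbb E[P]/\lambda+2/\lambda^2$.

### B. Average Peak AoI

As in [2], a peak is the time since the previous delivery plus the age of the packet delivered then. That age is the sum of the packet's computation, waiting and transmission times. We average these four terms over deliveries.

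Packet $i$ is discarded exactly when it has to wait and the next cycle has no tick. Its delivery indicator is therefore

$$D_i=1-B_i\mathbf 1\{N_{i+1}=0\}.$$

Since cycle 1 is independent of $(P_0,B_0)$,

$$\mathbb E[D_0]=1-p_Bq_0,\qquad \mathbb E[D_0P_0]=\mathbb E[P]-q_0\beta_P.$$

Let $W_i$ be the time packet $i$ spends in the buffer, and let $R$ be the time from $a_0$ to the next tick. Then $D_0W_0=B_0R\,\mathbf 1\{R<Y_1\}$, where $B_0$, $R$ and $Y_1$ are independent. Hence

$$\mathbb E[D_0W_0]=p_B\,\mathbb E\int_0^{Y}r\mu e^{-\mu r}dr=\frac{p_B(1-q_0-q_1)}{\mu}=\frac{(1-p_B)q_0}{\mu},$$

where the last step uses $p_B(1-q_1)=q_0$.

Packets are delivered in order and the queue holds at most two. The number of deliveries in $(a_0,a_n]$ is thus $D_1+\dots+D_n+O(1)$, and the times between deliveries average $\mathbb E[Y]/\mathbb E[D_0]$. The computation and waiting times of delivered packets average $\mathbb E[D_0P_0]/\mathbb E[D_0]$ and $\mathbb E[D_0W_0]/\mathbb E[D_0]$. The transmission times average $1/\mu$. Adding the four terms gives

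$$\boxed{\ \mathbb E[PAoI]=\frac1\mu+\frac{\mathbb E[Y]+\mathbb E[P]-q_0\beta_P+(1-p_B)q_0/\mu}{1-p_Bq_0}\ } \tag{9}$$

We have proved the following.

**Theorem.** *In the tandem queue of Section II, let $\lambda,\mu>0$ and let $P\ge0$ have any distribution with finite mean. From any initial state, the average AoI and the average peak AoI exist almost surely and equal (8) and (9), with the constants in (3) and (5). The average peak AoI is finite, and the average AoI is finite exactly when $\mathbb E[P^2]<\infty$.*

## IV. Numerical Results and Discussion

This section compares the theorem with [7] and checks it on examples. It is not needed for the proof. Assume $\mathbb E[P^2]<\infty$, and put

$$c=p_B\mathbb E[P]-\beta_P=-\operatorname{Cov}(P_i,B_i).$$

Since $p_B<1$, the function $(1+p_B\mu y)e^{-\mu y}$ is strictly decreasing for $y\ge0$. By (3), $\mathbb E[B_i\mid P_i]$ is then strictly decreasing in $P_i$: a longer computation gives the transmitter more time to clear. Hence $c\ge0$, with equality exactly when $P$ is deterministic.

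After collecting terms by (5), the final expressions in [7, Sec. III] read

$$\Delta^{[7]}=\mathbb E[P]+\frac{\mathbb E[Y^2]}{2\mathbb E[Y]}+\frac1\mu+\frac{\beta_I+p_B\mathbb E[P]}{\mu\,\mathbb E[Y]}+\frac{p_B\mu M_1}{\sigma^2\,\mathbb E[Y]},$$

$$PAoI^{[7]}=\frac1\mu+\frac{\mathbb E[Y]+\mathbb E[P]-q_0p_B\mathbb E[P]+(1-p_B)q_0/\mu}{1-p_Bq_0}.$$

Subtracting (8) and (9), and using $p_B=q_0+q_1p_B$, gives

$$\Delta^{[7]}-\mathbb E[\Delta]=\frac1{\mathbb E[Y]}\Big(\frac{q_1c}{\mu}+\frac{p_B\mu M_1}{\sigma^2}\Big),\qquad PAoI^{[7]}-\mathbb E[PAoI]=-\frac{q_0c}{1-p_Bq_0}. \tag{10}$$

The first difference is positive unless $P=0$ almost surely. The second is negative unless $P$ is deterministic.

The terms in $c$ arise because [7] conditions on the state found by packet $i-1$ but keeps the unconditional mean of $P_{i-1}$. The remaining term is an algebraic slip: in the coefficient $(\lambda\mathbb E[P]+1)/\sigma$ of $p_BM_1$, the $1$ should be $\lambda/\sigma$.

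As a first check, take $P=0$ and $\lambda=\mu=1$. Then (8) and (9) give $29/12$ and $11/4$, the M/M/1/2\* values of [2].

For a check that separates the two sets of formulas, let $P$ be exponential with $\lambda=\mu=\mathbb E[P]=1$. Then $q_0=q_1=1/4$, $p_B=1/3$ and $\beta_I=\beta_P=3/16$.

| | Average AoI | Average peak AoI |
|---|---|---|
| Equations (8), (9) | $479/128\approx3.742$ | $775/176\approx4.403$ |
| Expressions in [7] | $181/48\approx3.771$ | $48/11\approx4.364$ |

This example is a six-state Markov chain, so it can also be solved by the age balance equations of [4]. The state records the occupancies of the two queues, and every transition has rate 1. The first row below is 24 times the stationary distribution. The other rows are $24\,\mathbb E[\text{age}\cdot\mathbf 1\{\text{state}\}]$.

| State | (0,0) | (1,0) | (0,1) | (1,1) | (0,2) | (1,2) |
|---|---|---|---|---|---|---|
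| Weight | 5 | 8 | 5 | 3 | 2 | 1 |
| Job in computation | – | 39/4 | – | 7/4 | – | 1/2 |
| Waiting packet | – | – | – | – | 17/8 | 25/16 |
| Packet in transmission | – | – | 135/16 | 13/2 | 6 | 7/2 |
| Monitor | 215/16 | 447/16 | 623/32 | 831/64 | 991/96 | 1087/192 |

To verify an age entry, multiply it by the number of transitions leaving its state. The result equals the weight of that state plus the entries inherited along incoming transitions.

The last row sums to $1437/16$, and division by 24 gives the average AoI $479/128$. Deliveries occur at rate 1 in the last four states, which have total weight 11. Their monitor entries sum to $775/16$, so the average peak AoI is $775/176$. Both values agree with the theorem. The expressions of [7] are off by less than one percent in this example, and we have not recomputed the optimization curves of that paper.

## V. Conclusions

We derived the average AoI and the average peak AoI of an M/GI/1/1 computation queue followed by a GI/M/1/2\* transmission queue, for any computation time with finite mean. Every tick of the service clock updates the time stamps in the same way, so one balance equation replaces the auxiliary queue and the state-by-state calculation of system times. The resulting closed forms keep the correlation between a packet's computation time and the state it finds, and (10) gives their exact difference from the earlier expressions.
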